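\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A proof of a result about graph isomorphism networks without the prime factorization theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A single congruence, read off from the definition of Sylvester's sequence $2,3,7,43,\dots$, is shown to suffice for making the sum aggregator injective on all finite multisets of a countable set.
\end{abstract}

\section{Introduction}

The analysis of \textit{Graph Isomorphism Networks} by \citet{xu2018how} rests on the fact that a multiset can be recovered from a sum of suitably chosen features. In \citep[Lemma~5]{xu2018how} this fact takes the following form.

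\begin{lemma}
\label{lem:bounded}
Given a countable set $\mathcal{X}$ and a bound $N$, one can choose $f:\mathcal{X}\to\mathbb{R}^n$ so that distinct multisets $X$ of $\mathcal{X}$ of size at most $N$ have distinct sums $\sum_{x\in X}f(x)$. Every function of these multisets is therefore a function of the sum.
\end{lemma}

\citet{sarkar2022} removed the bound $N$ by taking the values of $f$ to be logarithms of distinct primes, an encoding that also appears in \citep[Appendix~A.3]{wagstaff2019}. That proof depends on the infinitude of the primes and on unique factorization. Any other numbers that are linearly independent over $\mathbb{Q}$ would serve, but the work then lies in producing them. \citet{bravo2024} quote the independence of the square roots of the primes. \citet{amir2023} use generic parameters of an analytic function. The folklore choices are to take powers of a transcendental number, or to pick each value outside the rational span of the earlier ones, and these need a transcendence proof or the uncountability of $\mathbb{R}$. Rapidly convergent series, as in \citep{vonneumann1928}, need tail estimates.

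Several of these arguments take only a few lines once the supporting theorem is granted. This note gives an argument of a few lines that needs no supporting theorem. It uses only the basic rules for logarithms and the fact that a product of integers congruent to $1$ is congruent to $1$. In effect, the first step of Euclid's proof that there are infinitely many primes, namely multiplying and adding one, is already enough. The passage to prime divisors and the whole proof of unique factorization can be dropped.

The use of logarithms to turn sums into products is taken from \citet{wagstaff2019} and \citet{sarkar2022}, and the sequence below is that of \citet{sylvester1880}. The idea of working with a pairwise coprime sequence goes back to Goldbach's proof of Euclid's theorem (see \citealp{mestrovic2012}). It is also standard that pairwise coprime integers greater than $1$ are multiplicatively independent, which is usually deduced from prime factorization or B\'ezout's identity. The contribution here is only the shortcut that avoids both, which we have not seen used for this result.

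\section{Main result}
\label{sec:main-result}

Throughout, $\mathcal{X}$ is a nonempty countable set, finite or infinite. After numbering its elements we may suppose that $\mathcal{X}\subseteq\{1,2,3,\dots\}$.

\begin{definition}
\label{def:multisets}
A finite multiset $X$ of $\mathcal{X}$ is specified by multiplicities $m(x)\in\{0,1,2,\dots\}$, one for each $x\in\mathcal{X}$, of which only finitely many are nonzero. Sums over $X$ count repetitions, so that $\sum_{x\in X}f(x)$ means $\sum_{x\in\mathcal{X}}m(x)f(x)$.
\end{definition}

Write $\mathcal{Q}$ for the set of these multisets. It is countable, since each member can be written as a finite list of integers. The following is the main theorem of \citep{sarkar2022}, where it is Theorem~2.2.

\begin{theorem}
\label{thm:main-1}
For a suitable $f:\mathcal{X}\to\mathbb{R}$, the map $h(X)=\sum_{x\in X}f(x)$ is injective on $\mathcal{Q}$. Whenever $h$ is injective, so is $f$, and every map $g$ from $\mathcal{Q}$ to a set $\mathcal{Y}$ equals $\phi\circ h$ for some $\phi:\mathbb{R}\to\mathcal{Y}$.
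\end{theorem}

\begin{proof}
Put
\[
    s_1=2,\qquad s_{n+1}=s_1s_2\cdots s_n+1,\qquad f(n)=\log s_n .
\]
By definition, $s_j\equiv 1\pmod{s_n}$ whenever $j>n$. Take distinct $X,X'\in\mathcal{Q}$ with multiplicities $m,m'$, and let $n$ be the least element at which these differ, say $m(n)>m'(n)$. If $h(X)=h(X')$, then cancelling equal terms and exponentiating gives
\begin{equation}
\label{eq:key}
    s_n^{\,m(n)-m'(n)}\prod_{j\in\mathcal{X},\ j>n}s_j^{\,m(j)}
    \;=\;\prod_{j\in\mathcal{X},\ j>n}s_j^{\,m'(j)} .
\end{equation}
Modulo $s_n$ this reads $0\equiv 1$, which is false because $s_n\ge 2$. Hence $h$ is injective.

The remaining claims are formal, and we argue as in \citep{sarkar2022}. If $h$ is injective, then so is $x\mapsto h(\{x\})=f(x)$. For $\phi$, take $g\circ h^{-1}$ on $h(\mathcal{Q})$ and any fixed value of $g$ elsewhere.
\end{proof}

The companion result \citep[Theorem~2.3]{sarkar2022} is a version of \citep[Corollary~6]{xu2018how} without a size bound. Its original proof returns to the prime products and splits into two cases. Neither step is needed, because two distinct lines meet at most once. A parameter is chosen in a similar way in the graph separation argument of \citet{amir2023}.

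\begin{theorem}
\label{thm:main-2}
For a suitable $f:\mathcal{X}\to\mathbb{R}$ and a Lebesgue null set $Z\subset\mathbb{R}$, which may be taken countable, the map $\tilde h(c,X)=\epsilon f(c)+\sum_{x\in X}f(x)$ is injective on $\mathcal{X}\times\mathcal{Q}$ for every real $\epsilon\notin Z$. Whenever $\tilde h$ is injective, so is $f$, and every map $\tilde g$ from $\mathcal{X}\times\mathcal{Q}$ to a set $\mathcal{Y}$ equals $\phi\circ\tilde h$ for some $\phi:\mathbb{R}\to\mathcal{Y}$.
\end{theorem}

\begin{proof}
Take $f$ and $h$ from Theorem~\ref{thm:main-1}, and attach to each pair $(c,X)$ the line $\epsilon\mapsto\epsilon f(c)+h(X)$. Its slope determines $c$ and its intercept determines $X$. Thus distinct pairs give distinct lines, which agree for at most one $\epsilon$. There are countably many lines, so the set $Z$ of all $\epsilon$ at which some two of them agree is countable, and hence null. For $\epsilon\notin Z$ the map $\tilde h$ is injective.

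Now let $f$ and $\epsilon$ be any choices that make $\tilde h$ injective, and fix $c\in\mathcal{X}$. Then $x\mapsto\tilde h(c,\{x\})-\epsilon f(c)=f(x)$ is injective. For $\phi$, take $\tilde g\circ\tilde h^{-1}$ on the image of $\tilde h$ and any fixed value of $\tilde g$ elsewhere.
\end{proof}

\end{document}
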